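# Steinized Empirical Bayes Estimation with Exact Minimaxity and, under Normal Errors, Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of $n$ means from independent observations with known variances $d_1\ge\cdots\ge d_n$ and $q$ covariates. Tan (2016) showed, under conditions on the means, variances and covariates, that a Steinized empirical Bayes estimator is asymptotically optimal over one of its three tuning parameters. We construct a different estimator and assume only a known bound on the kurtoses of the errors. For every $n\ge3$ and every mean vector, its total risk is at most $\sum_jd_j$. Its risk is also within a constant multiple of $d_1+\cdots+d_{q+1}+d_1\log n$ of the risk of the best Steinized Bayes rule or Bayes rule, with all tuning parameters optimized. For sub-Gaussian errors, $\log n$ is reduced to $\log\log n$. For normal errors and variances in $[1,2]$, we prove that the resulting order, $q+\log\log n$, cannot be improved in the worst case. We also compare the estimator with all data-driven versions of these rules, and show that regret against the Bayes rules can be polynomial in $n$ when fewer than four moments are bounded.

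**Key words and phrases:** Empirical Bayes, Fay–Herriot model, minimax estimation, oracle inequality, Stein's unbiased risk estimate, unequal variance.

## 1. Introduction

Suppose that we observe
$$Y_j=\theta_j+\varepsilon_j,\qquad j=1,\dots,n,$$
where $n\ge3$ and the errors are independent, with mean zero and known variances $d_1\ge\cdots\ge d_n>0$. Let $D=\mathrm{diag}(d_1,\dots,d_n)$, and let $X=(x_1,\dots,x_n)^{\mathrm T}$ be a fixed $n\times q$ matrix of covariates. An estimator $\delta$ of $\theta$ has risk $R(\delta,\theta)=E_\theta|\delta-\theta|^2$, where $|\cdot|$ is the Euclidean norm. Our basic assumption is

**(A1)** $E\varepsilon_j^4\le Kd_j^2$ for all $j$, with a known constant $K\ge3$.

This class contains the normal errors, so its minimax risk is $\mathrm{tr}\,D$. We call $\delta$ minimax if $R(\delta,\theta)\le\mathrm{tr}\,D$ for all $\theta\in\mathbb R^n$.

The working prior $\theta_j\sim\mathrm N(x_j^{\mathrm T}\beta,\gamma)$ leads to the Bayes rule
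$$(\delta^{\mathrm B}_{\gamma,\beta})_j=Y_j-\frac{d_j}{d_j+\gamma}(Y_j-x_j^{\mathrm T}\beta).$$
Fay and Herriot (1979) estimated $(\gamma,\beta)$ by moment equations, which gives an estimator $\delta_{\mathrm{FH}}$. Jiang, Nguyen, and Rao (2011) and Xie, Kou, and Brown (2012) minimized Stein's unbiased risk estimate (SURE), which gives $\delta_{\mathrm{JX}}$. Tan (2015) replaced the Bayes rule by a Steinized rule $\delta_{\lambda,\gamma,\beta}$, minimax under normality for fixed $0\le\lambda\le2$, $\gamma$ and $\beta$. Tan (2016) then estimated the three parameters to obtain an estimator $\delta_{\mathrm{Res}}$. The central result there (Theorem 5 and Corollary 2, in the normalization of equation (4.1) of that paper) is
$$n^{-1}R(\delta_{\mathrm{Res}},\theta)\le\inf_{0\le\lambda\le2}n^{-1}R(\delta_{\lambda,\gamma^*,\beta^*},\theta)+O\{n^{-(1-6\eta)/2}\},\tag{1.1}$$
where $(\gamma^*,\beta^*)$ are the limits of the Fay–Herriot estimates. Besides (A1), it requires that $q$ be fixed, that $n^{-1}\mathrm{tr}\,D$ and $n^{-1}\sum_j\theta_j^2/d_j$ be bounded, that $d_1/d_n=O(n^\eta)$ with $\eta<1/6$, and that the leverages be small. It provides neither optimality over $(\gamma,\beta)$ nor minimaxity of the tuned estimator.

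We construct an estimator $\hat\delta$ that, under (A1) alone, is minimax and satisfies
$$R(\hat\delta,\theta)\le\inf_{\lambda,\gamma,\beta}R(\delta_{\lambda,\gamma,\beta},\theta)+C(d_1+\cdots+d_{q+1}+d_1\log n)\tag{1.2}$$
for all $\theta$, $D$ and $X$. Under the conditions of (1.1), the normalized remainder is $O\{n^{-(1-\eta)}\log n\}$. For sub-Gaussian errors, the same estimator satisfies (1.2) with $\log\log n$ in place of $\log n$. A lower bound under normality shows that this order is optimal in the worst case over the variances.

Several related results are known. Kou and Yang (2015) proved asymptotic optimality of SURE tuning with covariates. Weinstein et al. (2018) grouped observations by variance, and obtained an estimator that is minimax under normality and asymptotically optimal in a class of conditionally linear rules. Ghosh et al. (2025) proved oracle inequalities with fast rates for SURE-tuned affine rules, allowing misspecified priors and noise, but without exact dominance of $Y$. For normal errors of equal variance, Bellec (2018) aggregated finitely many affine estimators at a cost logarithmic in their number, and Bellec and Yang (2019) removed this cost for ordered smoothers. The family in (1.2) is neither affine nor ordered, and our lower bound rules out constant regret against it.

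Our construction borrows three ideas. The grouping follows Weinstein et al. (2018). The two-step tuning is a version of the star and greedy aggregation methods of Audibert (2008) and Dai, Rigollet, and Zhang (2012). We analyze it through an offset process, as in Liang, Rakhlin, and Sridharan (2015); see also the midpoint estimator of Kanade, Rebeschini, and Vaškevičius (2022). Finally, dominance under moment conditions goes back to Stein (1956) and was developed by Shinozaki (1984).

Throughout, $p=q+1$, $d_j=0$ for $j>n$, and $\circ$ denotes the componentwise product. All proofs are in the Supplementary Material at the end of the paper.

## 2. Minimax Bayes Estimation

We first reduce the Steinized rules to linear ones. Let $d_j^*=d_j^2/(d_j+\gamma)$. Let $\nu$ be the first $k\in\{3,\dots,n-1\}$ with $(k-2)/\sum_{j\le k}(1/d_j^*)>d_{k+1}^*$, or $\nu=n$ if there is none. Put $\tau_\gamma=(\nu-2)/\sum_{j\le\nu}(1/d_j^*)$. The shrinkage direction of Tan (2015) is $a_j(\gamma)=\tau_\gamma/d_j$ for $j\le\nu$ and $a_j(\gamma)=d_j/(d_j+\gamma)$ for $j>\nu$. With $c(\gamma)=\sum_ja_j^2(\gamma)(d_j+\gamma)$, the Steinized rule is
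$$(\delta_{\lambda,\gamma,\beta})_j=Y_j-\min\left\{1,\frac{\lambda c(\gamma)a_j(\gamma)}{\sum_ka_k^2(\gamma)(Y_k-x_k^{\mathrm T}\beta)^2}\right\}(Y_j-x_j^{\mathrm T}\beta),$$
interpreted as $Y$ if the denominator vanishes.

The direction $a(\gamma)$ modifies the Bayes direction in a way that depends on $\gamma$. A single set of weights, $\omega_j=\min(1,\tau_0/d_j)^2$, bounds all of these modifications.

**Lemma 1.** *For every $\gamma\ge0$, we have $a_j(\gamma)=\min\{d_j/(d_j+\gamma),\tau_\gamma/d_j\}$, and $\tau_\gamma$ is the unique solution of $\sum_j(1-\tau/d_j^*)_+=2$. Moreover,*
$$\omega_j\frac{d_j}{d_j+\gamma}\le a_j(\gamma)\le\frac{d_j}{d_j+\gamma},\qquad\sum_j(1-\omega_j)\le4.$$

For fixed $b\in[0,1]^n$, the linear rule $Y-b\circ(Y-X\beta)$ has risk $\mathrm{tr}\,D-G(b,\beta)$, where the gain is
$$G(b,\beta)=\sum_j\left[2d_jb_j-b_j^2\{d_j+(\theta_j-x_j^{\mathrm T}\beta)^2\}\right].\tag{2.1}$$
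Write $b_j^{t,\gamma}=\min\{1,ta_j(\gamma)\}$.

**Lemma 2.** *Under (A1), there is a constant $C$ depending only on $K$ such that, for all $\lambda\ge0$, $\gamma\ge0$, $\beta$ and $\theta$,*
$$R(\delta_{\lambda,\gamma,\beta},\theta)\ge\mathrm{tr}\,D-\sup_{t\ge0}G(b^{t,\gamma},\beta)-Cd_1.$$

We therefore work with the shrinkage factors
$$b_j(u,v)=\frac{\omega_j}{\max(1,u+v/d_j)},\qquad u,v\ge0.$$
Let $b$ be either $b^{t,\gamma}$ with $t>0$, or the Bayes factor, in which case we set $t=1$. For $(u,v)=(1/t,\gamma/t)$, Lemma 1 gives
$$b_j(u,v)\le b_j\le b_j(u,v)+1-\omega_j.\tag{2.2}$$
Replacing $b$ by $b(u,v)$ thus lowers the $j$th term of (2.1) by at most $2d_j(1-\omega_j)$, and the whole gain by at most $8d_1$.

## 3. Steinized Empirical Bayes Estimation

The method depends on a constant $A\ge64$, to be chosen according to $K$. It has three steps:

- Divide the observations into groups whose variances differ by at most a factor of two.
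- In each large group, average two linear rules selected by SURE.
- If the residuals in a group are very large, use a James–Stein type rule there instead.

### 3.1. Grouping by variances

For $k\ge1$, let $\sigma_k^2=2^{-k}d_1$, $I_k=\{j:\sigma_k^2<d_j\le2\sigma_k^2\}$, and $m_k=|I_k|$. If $m_k\le A^2p$, set $\hat\delta_j=Y_j$ on $I_k$. Otherwise call the group *active*.

An active group is treated on its own, after dividing its observations by $\sigma_k$. When discussing such a group, we write $m$ for its size, $Y,\theta,\varepsilon,d_j$ for its rescaled quantities, and $X$ for its rows of covariates. Then $d_j\in[1,2]$. The weights $\omega_j$ are those of Section 2. Within the group they are monotone and differ by at most a factor of four, and by Lemma 1 one of them is at least $1/2$. Hence $\omega_j\in[1/8,1]$.

### 3.2. SURE tuning

Let $H=[0,m]^2\times\mathbb R^q$. For $h=(u,v,\beta)\in H$, define
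$$g_h=-b(u,v)\circ(Y-X\beta),\qquad S(h)=|g_h|^2-2\sum_jd_jb_j(u,v).$$
Then $S(h)$ is unbiased for $-G(h)$, where $G(h)$ is the gain of $Y+g_h$ in the group. Choose
$$h_1\in\operatorname*{argmin}_{h\in H}S(h),\qquad h_2\in\operatorname*{argmin}_{h\in H}\left\{S(h)-\tfrac14|g_h-g_{h_1}|^2\right\},\tag{3.1}$$
and put $\bar g=(g_{h_1}+g_{h_2})/2$. Both criteria are continuous, and are coercive in $X\beta$ uniformly in $(u,v)$, so measurable minimizers exist. For given $(u,v)$, each is a convex quadratic in $\beta$. The remaining search is two-dimensional, whatever the value of $q$.

### 3.3. Subspace shrinkage

Let $\Pi$ be the orthogonal projection onto the column space of $X$. Put $T=|(I-\Pi)Y|^2$ and $T_0=m^2/(Ap)$, and define
$$\hat g=\begin{cases}\bar g,&T\le T_0,\\[2pt]-\dfrac{m}{4T}(I-\Pi)Y,&T>T_0.\end{cases}$$
On the group, $\hat\delta$ is $Y+\hat g$ multiplied back by $\sigma_k$.

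We also consider the variant $\hat\delta_{\mathrm B}$ in which $H$ is restricted to $u\ge1$. It is intended to compete with the Bayes rules only.

## 4. Finite-Sample Theory

Define the oracle risks
$$R_{\mathrm S}(\theta)=\inf_{0\le\lambda\le2,\ \gamma\ge0,\ \beta}R(\delta_{\lambda,\gamma,\beta},\theta),\qquad R_{\mathrm B}(\theta)=\inf_{\gamma\ge0,\ \beta}R(\delta^{\mathrm B}_{\gamma,\beta},\theta).$$
One part of our main result uses a sub-Gaussian condition, which normal errors satisfy:

**(A1′)** $E\exp\{\varepsilon_j^2/(K'd_j)\}\le2$ for all $j$ and some constant $K'$.

**Theorem 1.** *Assume (A1). There is a constant $A_0$, depending only on $K$, such that the following hold for $A\ge A_0$ and all $n\ge3$, $D$, $X$ and $\theta\in\mathbb R^n$. Here $C$ depends only on $K$ and $A$.*

*(i) $R(\hat\delta,\theta)\le\mathrm{tr}\,D$, with strict inequality if some group is active.*

*(ii) $R(\hat\delta,\theta)\le\min\{R_{\mathrm S}(\theta),R_{\mathrm B}(\theta)\}+C(d_1+\cdots+d_{q+1}+d_1\log n)$.*

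*(iii) If (A1′) also holds, then (ii) holds with $\log\log n$ in place of $\log n$, and with $C$ depending also on $K'$.*

*(iv) The variant $\hat\delta_{\mathrm B}$ satisfies (i), and $R(\hat\delta_{\mathrm B},\theta)\le R_{\mathrm B}(\theta)+C(d_1+\cdots+d_{q+1})$.*

By part (ii), the normalized excess risk is at most $o(1)$, uniformly over $\mathbb R^n$, whenever $d_1(q+\log n)=o(n)$. No condition on $d_n$ or on the leverages is involved.

Theorem 2 of Tan (2016) compares $\delta_{\mathrm{Res}}$ asymptotically with $\delta_{\mathrm{FH}}$, which uses the same estimates of $(\gamma,\beta)$. That argument does not compare $\delta_{\mathrm{Res}}$ with $\delta_{\mathrm{JX}}$. For $\hat\delta$, a comparison holds however the competitor is tuned.

**Theorem 2.** *Assume (A1) and $A\ge A_0$. Let $\tilde\delta$ be obtained from $\delta_{\lambda,\gamma,\beta}$ or $\delta^{\mathrm B}_{\gamma,\beta}$ by substituting arbitrary measurable functions of $Y$ for $\lambda\ge0$, $\gamma\ge0$ and $\beta$. Then, with $C$ depending only on $K$ and $A$,*
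$$R(\hat\delta,\theta)\le R(\tilde\delta,\theta)+C\{(q+1)\,d_1\,\mathrm{tr}\,D\}^{1/2}\qquad\text{for all }\theta\in\mathbb R^n.$$

This covers $\delta_{\mathrm{Res}}$, $\delta_{\mathrm{FH}}$ and $\delta_{\mathrm{JX}}$. Under the conditions of (1.1), the normalized remainder is $O\{n^{-(1-\eta)/2}\}$.

The following lower bounds apply to all estimators $\delta$, minimax or not.

**Theorem 3.** *There is an absolute constant $c>0$ with the following properties.*

*(i) Let the errors be normal. For all large $n$, there are variances $d_j\in[1,2]$ such that, for every $X$ of rank $q$ and every $\delta$,*
$$\sup_\theta\{R(\delta,\theta)-R_{\mathrm S}(\theta)\}\ge c(q+\log\log n).$$

*(ii) Let the errors be normal. For every $D$ and $1\le q\le n$, there is an $X$ such that $\sup_\theta\{R(\delta,\theta)-R_{\mathrm B}(\theta)\}\ge d_1+\cdots+d_q$ for every $\delta$.*

*(iii) Let $2<r<4$ and $D=I$. For all large $n$, there is a common error distribution with $(E|\varepsilon_j|^r)^{1/r}\le3$ such that $\sup_\theta\{R(\delta,\theta)-R_{\mathrm B}(\theta)\}\ge cn^{2-r/2}$ for every $X$ and $\delta$.*

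Parts (i) and (ii) match parts (iii) and (iv) of Theorem 1, respectively. The iterated logarithm comes from the positive part in the Steinized rule. Moving the truncation point can produce on the order of $\log n$ well separated rules, and an estimator must choose among them. Part (iii) shows that a moment of order below four cannot replace (A1) in the comparison with the Bayes rules.

### 4.1. Results within a group

Theorem 1 rests on two propositions about an active group. Put
$$\rho=|(I-\Pi)\theta|,\qquad\Gamma=\frac{m^2}{m+\rho^2},\qquad\mathcal E(g)=|g|^2+2\varepsilon^{\mathrm T}g.$$
Thus $\mathcal E(g)$ is the loss of $Y+g$ minus the loss of $Y$. We have $\mathcal E(g_h)=S(h)+2N(h)$, where $N(h)=\varepsilon^{\mathrm T}g_h+\sum_jd_jb_j(u,v)$. Let $h_0$ be a nonrandom maximizer of $G$ over $H$, and define
$$\Xi=\sup_{h\in H}\left\{N(h)-N(h_0)-\tfrac1{24}|g_h-g_{h_0}|^2\right\}\ge0.$$

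From now on, $\lesssim$ denotes inequality up to a factor that depends only on $K$, and also on $K'$ in statements made under (A1′). This factor never depends on $A$.

**Proposition 1.** *Assume (A1) and $\rho^2<4T_0$. Then $E\Xi\lesssim p+\log(1+\Gamma)$. If (A1′) also holds, then $E\Xi\lesssim p+\log\log m$. If $H$ is restricted to $u\ge1$, then $E\Xi\lesssim p$.*

Let $G^*\ge0$ be the supremum of the gain in the group over all $u,v\ge0$ and $\beta$. For the variant, the supremum is taken over $u\ge1$.

**Proposition 2.** *Assume (A1) and $A\ge A_0$. For every $\theta$,*
$$E\mathcal E(\hat g)<0\qquad\text{and}\qquad E\mathcal E(\hat g)+G^*\lesssim Ap+\ell,$$
*where $\ell=\log m$ in general, $\ell=\log\log m$ under (A1′), and $\ell=0$ for the variant.*

The best gain is at most of order $\Gamma$, and is of exactly this order when $\rho^2<4T_0$. The first bound in Proposition 1 involves $\Gamma$ rather than $m$. The cost of tuning is therefore smaller than the gain throughout this range, which is what makes exact minimaxity possible.

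## 5. Conclusion

Under a kurtosis bound, one estimator can be minimax and also compete with every Steinized Bayes rule, for arbitrary means, variances and covariates. Under normality, its worst-case regret has the optimal order.

These results concern a new estimator, and do not sharpen the analysis of $\delta_{\mathrm{Res}}$ itself. Our constants are large and not optimized, and we make no claim about numerical performance at moderate $n$. Under (A1) alone, a gap remains between the $\log n$ of Theorem 1 and the $\log\log n$ of Theorem 3.

## Supplementary Material: Proofs

Write $\xi_j=\varepsilon_j^2-d_j$. We use two elementary facts repeatedly. First, if $Z$ has independent centered components with fourth moments $\lesssim1$, then $\mathrm{Var}(Z^{\mathrm T}PZ)\lesssim\mathrm{tr}\,P^2$ for symmetric $P$. Second, summation by parts gives
$$\Big|\sum_{j\le l}\chi_jy_j\Big|\le\Big(|\chi_l|+\sum_{j<l}|\chi_{j+1}-\chi_j|\Big)\max_{i\le l}\Big|\sum_{j\le i}y_j\Big|.\tag{S.1}$$

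### S1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We have $\tau_\gamma\le d_\nu^*$. This is clear for $\nu=3$. For $\nu>3$, it follows from $\nu-3\le d_\nu^*\sum_{j<\nu}1/d_j^*$, which holds by the minimality of $\nu$. Also $\tau_\gamma>d_{\nu+1}^*$ if $\nu<n$. These two facts give the formula for $a_j(\gamma)$ and the equation for $\tau_\gamma$. The left side of that equation is strictly decreasing where it is positive, so the solution is unique.

Let $\phi(d)=d^2/(d+\gamma)$, and define $e$ by $\phi(e)=\tau_\gamma$. For $d\ge e$,
$$(e/d)^2\le\phi(e)/\phi(d)\le e/d.$$
The right inequality gives $\sum_j(1-e/d_j)_+\le2$, and hence $e\ge\tau_0$. The left one then gives $\min(1,\tau_\gamma/d_j^*)\ge\omega_j$, which is the lower bound on $a_j(\gamma)$. Finally, $\sum_j(1-\omega_j)\le2\sum_j(1-\tau_0/d_j)_+=4$. ∎

**Proof of Lemma 2.** We resample one coordinate at a time, as in stability arguments (Bousquet and Elisseeff (2002)). The case $\lambda=0$ is trivial, so let $\lambda>0$. Put $a_j=a_j(\gamma)$, $r=\theta-X\beta$, $Z=r+\varepsilon$ and $Q=\sum_ja_j^2Z_j^2$. Let $b_j=\min\{1,\lambda c(\gamma)a_j/Q\}$, with $b_j=1$ if $Q=0$. Then
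$$R(\delta_{\lambda,\gamma,\beta},\theta)-\mathrm{tr}\,D=\sum_jE(b_j^2Z_j^2-2b_j\varepsilon_jZ_j).$$

For fixed $j$, let a prime indicate that $\varepsilon_j$ is replaced by an independent copy. Then $b_j'$ is independent of $\varepsilon_j$ and has the law of $b_j$. If we replace $b_j$ by $b_j'$ in the $j$th term for every $j$, the sum becomes $-EG(b,\beta)\ge-\sup_tG(b^{t,\gamma},\beta)$. By symmetry, the error made in the $j$th term is
$$e_j=\tfrac12E\left[(b_j^2-b_j'^2)(Z_j^2-Z_j'^2)-2(b_j-b_j')(\varepsilon_jZ_j-\varepsilon_j'Z_j')\right].$$
With the convention $0/0=0$,
$$|b_j-b_j'|\le|Q-Q'|/\max(Q,Q').\tag{S.2}$$
Both $|Z_j^2-Z_j'^2|$ and $|\varepsilon_jZ_j-\varepsilon_j'Z_j'|$ are at most $(|\varepsilon_j|+|\varepsilon_j'|)(|Z_j|+|Z_j'|)$. With $w_j=a_j^2Z_j^2/Q$, it follows that
$$|e_j|\le8E\{(\varepsilon_j^2+\varepsilon_j'^2)(w_j+w_j')\}=16E(\varepsilon_j^2w_j)+16d_jEw_j.$$

Condition on the other coordinates. Then $w_j=\psi(Z_j^2)$ for a nondecreasing concave $\psi$ with $\psi(0)=0$. Let $\varsigma=EZ_j^2$, so that $EZ_j^4\le8K\varsigma^2$. Since $\psi(y)\le\psi(\varsigma)(1+y/\varsigma)$, the Cauchy–Schwarz inequality gives $E\{\varepsilon_j^2\psi(Z_j^2)\}\le4Kd_j\psi(\varsigma)$. The Paley–Zygmund inequality gives $P(Z_j^2\ge\varsigma/2)\ge1/(32K)$, and so $E\psi(Z_j^2)\ge\psi(\varsigma)/(64K)$.

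Hence $E(\varepsilon_j^2w_j)\le256K^2d_jEw_j$. As $\sum_jw_j\le1$, we obtain $\sum_j|e_j|\lesssim d_1$. ∎

### S2. A maximal inequality

The recursion in the next proof is classical; see Lai and Wei (1982).

**Lemma 3.** *Let $Z_1,\dots,Z_m$ be independent and centered, let $w_j\in\mathbb R^\kappa$ be fixed, and let $V_0$ be a fixed positive definite matrix. Put*
$$V_l=V_0+\sum_{j\le l}w_jw_j^{\mathrm T},\quad M_l=\sum_{j\le l}w_jZ_j,\quad W=\max_lM_l^{\mathrm T}V_l^{-1}M_l,\quad\Lambda=\log\frac{\det V_m}{\det V_0}.$$

*(a) If $EZ_j^2\lesssim1$, then $EW\lesssim1+\Lambda$.*

*(b) If $EZ_j^4\lesssim1$, then $EW\lesssim\kappa+\sqrt\Lambda$.*

*(c) Suppose $\log Ee^{tZ_j}\lesssim t^2$ for $|t|\le t_0$, where $0<t_0\le\infty$. For $x>0$, with probability at least $1-2(1+2\Lambda)5^\kappa e^{-x}$,*
$$\max_{i\le l}|\alpha^{\mathrm T}M_i|\lesssim(x\,\alpha^{\mathrm T}V_l\alpha)^{1/2}+\frac{x}{t_0}\max_j|w_j^{\mathrm T}\alpha|\qquad\text{for all }l\text{ and }\alpha.$$

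**Proof.** Let $W_l=M_l^{\mathrm T}V_l^{-1}M_l$, $y_l=w_l^{\mathrm T}V_l^{-1}M_{l-1}$, and $\chi_l=w_l^{\mathrm T}V_l^{-1}w_l$. Since $\chi_l=1-\det V_{l-1}/\det V_l$, we have $\chi_l\le1$ and $\sum_l\chi_l\le\Lambda$. Also $Ey_l^2\lesssim\chi_l$, and
$$W_l\le W_{l-1}+2y_lZ_l+\chi_lZ_l^2.$$
Summing, and applying Doob's inequality to $\sum y_lZ_l$, proves (a).

For (b), consider the martingale $B_l=\sum_{j\le l}\{2y_jZ_j+\chi_j(Z_j^2-EZ_j^2)\}$. Doob's inequality gives $E\max_l|B_l|\lesssim\sqrt\Lambda$. Let $l_0=0$, and let $l_{i+1}$ be the first $l$ with $\sum_{l_i<j\le l}\chi_j>\kappa$. There are at most $1+\Lambda/\kappa$ such indices, and the recursion gives
$$W\lesssim\max_iW_{l_i}+\max_l|B_l|+\kappa.$$
Each $W_l$ is a quadratic form $Z^{\mathrm T}PZ$ with $0\le P\le I$ and $\mathrm{tr}\,P\le\kappa$. Its mean and variance are therefore $\lesssim\kappa$. Hence $E\max_iW_{l_i}\lesssim\kappa+\{\kappa(1+\Lambda/\kappa)\}^{1/2}$, which proves (b).

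For (c), divide the indices into at most $1+2\Lambda$ intervals, on each of which $\det V_l$ varies by at most a factor of two. If $e$ is the last index of the interval containing $l$, then $V_e\le2V_l$. Define the norm
$$\|\alpha\|=(\alpha^{\mathrm T}V_e\alpha/x)^{1/2}+\max_j|w_j^{\mathrm T}\alpha|/t_0.$$
If $\|\alpha\|\le1$, then $E\exp(\pm\alpha^{\mathrm T}M_e)\le e^{Cx}$ for a constant $C\lesssim1$. By Doob's inequality, $\max_{i\le e}|\alpha^{\mathrm T}M_i|\le(C+1)x$ except with probability $2e^{-x}$.

Apply this to a $1/2$-net of the unit ball with at most $5^\kappa$ points. On the resulting event, $\max_{i\le e}|\alpha^{\mathrm T}M_i|\le2(C+1)x\|\alpha\|$ for all $\alpha$. A union bound over the intervals completes the proof. ∎

### S3. Proof of Proposition 1

*Step 1: the size of the gain.* For any $u,v\ge0$, put $f_j=\max(1,u+v/d_j)$ and $s=1/\min_jf_j$. Then $b_j(u,v)=s\varphi_j$, where $\varphi_j=\omega_j/(sf_j)\in[1/16,1]$. The sequence $\varphi$ is a product of two monotone sequences with values in $[0,1]$, so its total variation is at most 2.

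For any $\beta$, the gain is at most $4ms-s^2(m+\rho^2)/256$. Hence, for every value of $\rho$,
$$G^*\lesssim\Gamma,\qquad\text{and}\qquad s^2(m+\rho^2)\lesssim\Gamma\ \text{ whenever the gain is nonnegative}.\tag{S.3}$$
If $u>m$ or $v>m$, then $s\le2/m$ and the gain is at most 8.

Now let $\rho^2<4T_0$. Since $T_0\ge Am$, we have $\Gamma\ge Ap/5\ge1$. Take $v=0$, $u=8(2m+\rho^2)/m$, and $X\beta=\Pi\theta$. Then $u\in[1,m]$ because $A\ge64$, and the gain is at least $m/(4u)-(2m+\rho^2)/u^2\ge\Gamma/128$. Thus
$$G(h_0)\ge\Gamma/128,\qquad G^*\le G(h_0)+8.\tag{S.4}$$

Let a subscript 0 refer to $h_0$, and put $r=\theta-X\beta_0$. Since $\beta_0$ minimizes $|b_0\circ(\theta-X\beta)|$, we have $|r|\le16\rho$. By (S.3), $s_0^2(m+|r|^2)\lesssim\Gamma$.

*Step 2: expansion.* For $h\in H$, write $b=b(u,v)$ and put
$$\Delta=b-b_0,\qquad\mu=b\circ(\theta-X\beta)-b_0\circ r,\qquad\mathcal D^2=|\Delta|^2+|\mu|^2.$$
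Then $g_{h_0}-g_h=\Delta\circ\varepsilon+\mu$. As $d_j\ge1$, the expression inside the supremum defining $\Xi$ is at most
$$-\sum_j(1+\Delta_j/24)\Delta_j\xi_j-\sum_j(1+\Delta_j/12)\mu_j\varepsilon_j-\mathcal D^2/24.\tag{S.5}$$

*Step 3: a piecewise linear representation.* The variances are sorted, so there is an index $j_*\in\{0,\dots,m\}$ with $f_j=1$ for $j\le j_*$ and $f_j=u+v/d_j$ for $j>j_*$. Let $j_0$ be the corresponding index for $h_0$. These two indices cut the group into at most three pieces. Each piece is an initial segment of one of the four nonrandom sequences
$$(1,\dots,m),\quad(m,\dots,1),\quad(j_0+1,\dots,m),\quad(j_0,\dots,1).\tag{S.6}$$

On a given piece, $ss_0(f_{0j}-f_j)=(1,1/d_j)\bar\alpha$ for some $\bar\alpha\in\mathbb R^2$. Since $s$, $su$ and $sv$ are at most 2, and likewise for $h_0$, the entries of $\bar\alpha$ can be taken to be at most $2\max(s,s_0)$ in absolute value.

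Let $z_j=(1,1/d_j)^{\mathrm T}/(s_0f_{0j})$. Let the columns of $U$ be an orthonormal basis of the column space of $X$, and let $U_j^{\mathrm T}$ be its rows. Define $\zeta$ by $U\zeta=sX(\beta_0-\beta)$. Then, on the piece,
$$\Delta_j=\varphi_jw_j^{\mathrm T}\alpha,\qquad\mu_j=\Delta_jr_j+\varphi_jU_j^{\mathrm T}\zeta=\varphi_j\tilde w_j^{\mathrm T}\tilde\alpha,$$
where
$$w_j=\frac{z_j}{\sqrt m},\quad\alpha=\sqrt m\,\bar\alpha,\quad\tilde w_j=\begin{pmatrix}r_jz_j/(1+|r|)\\U_j\end{pmatrix},\quad\tilde\alpha=\begin{pmatrix}(1+|r|)\bar\alpha\\\zeta\end{pmatrix}.$$
The vectors $w_j$ and $\tilde w_j$ do not depend on $h$. Their dimensions $\kappa$ are 2 and at most $q+2$, and in each case their squared lengths sum to at most $\kappa$.

To bound the coefficients, note that
$$s^2(m+\rho^2)\le256\{|b|^2+|b\circ(\theta-X\beta)|^2\}\lesssim\mathcal D^2+\Gamma,$$
$$|\zeta|\le16|\mu-\Delta\circ r|\le16|\mu|+16\max(s,s_0)|r|.$$
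Therefore $|\alpha|^2+|\tilde\alpha|^2\lesssim\mathcal D^2+\Gamma$.

*Step 4: the maximal inequality.* Apply Lemma 3 with $V_0=I/\Gamma$ along each sequence in (S.6), once to $(w_j,\xi_j)$ and once to $(\tilde w_j,\varepsilon_j)$. In all eight applications, $\Lambda\le\kappa\log(1+\Gamma)$. On a piece of length $l$,
$$\alpha^{\mathrm T}V_l\alpha\le|\alpha|^2/\Gamma+256\mathcal D^2\lesssim1+\mathcal D^2,\tag{S.7}$$
and the same holds for $\tilde\alpha$.

The multipliers $(1+\Delta_j/24)\varphi_j$ and $(1+\Delta_j/12)\varphi_j$ are bounded in size and in total variation by absolute constants. By (S.1), the contribution of a piece to the first sum in (S.5) is
$$\lesssim\max_{i\le l}|\alpha^{\mathrm T}M_i|\le(\alpha^{\mathrm T}V_l\alpha)^{1/2}W^{1/2}\lesssim(1+\mathcal D)W^{1/2}.$$
The second sum is bounded in the same way. Maximizing over $\mathcal D$ gives $\Xi\lesssim1+\sum W$, where the sum is over the eight applications. Lemma 3(a) for $\xi$ and Lemma 3(b) for $\varepsilon$ now yield
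$$E\Xi\lesssim\log(1+\Gamma)+p+\{p\log(1+\Gamma)\}^{1/2}\lesssim p+\log(1+\Gamma).$$

Under (A1′), Lemma 3(c) applies to $\varepsilon$ with $t_0=\infty$, and to $\xi$ with $1/t_0\lesssim1$. Moreover, $|w_j^{\mathrm T}\alpha|\le4$ for every $j$ in the group. For $x\ge1$, both sums in (S.5) are therefore $\lesssim\sqrt x(1+\mathcal D)+x$ for all $h$, outside an event of probability $\lesssim p\log(1+m)\,5^{q+2}e^{-x}$. Outside that event, $\Xi\lesssim x$. Integrating the tail gives $E\Xi\lesssim p+\log\log m$.

If $H$ is restricted to $u\ge1$, the whole group is a single piece. Then (S.7) remains true, up to a constant, for $V_0=I/\Gamma+\sum_{j\le m}w_jw_j^{\mathrm T}$, and likewise for $\tilde w_j$. With this choice $\Lambda\le\kappa\log2$, and Lemma 3(a) gives $E\Xi\lesssim p$. ∎

### S4. Proof of Proposition 2

In this proof, $C$ and $c>0$ depend only on $K$. Write $g_i=g_{h_i}$, and let
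$$\bar S=\tfrac12\{S(h_1)+S(h_2)\}-\tfrac14|g_1-g_2|^2.$$
Then $\mathcal E(\bar g)=\bar S+N(h_1)+N(h_2)$ and $\bar S\ge|\bar g|^2-4m$. By the two minimizations in (3.1), every $h\in H$ satisfies
$$\bar S\le S(h)-\tfrac18\left(|g_1-g_2|^2+|g_1-g_h|^2\right)\le S(h)-\tfrac1{24}\left(|g_1-g_h|^2+|g_2-g_h|^2\right).$$
Taking $h=h_0$ gives
$$\mathcal E(\bar g)\le\mathcal E(g_0)+2\Xi.\tag{S.8}$$
Taking $u=m$, $v=0$ and $X\beta=\Pi Y$ gives $|\bar g|^2\le4m+T/m^2$. Together with $Am\le T_0\le m^2$, this shows that $|\hat g|^2\le5m$ always.

Let $\vartheta=(I-\Pi)\theta$ and $e=(I-\Pi)\varepsilon$. Then $E|e|^2\ge m-q$ and $E(e^{\mathrm T}\vartheta)^2\le2\rho^2$. The variances of $|e|^2$ and $|\varepsilon|^2$ are $\lesssim m$. When $T>T_0$,
$$\mathcal E(\hat g)=\frac m{4T}\left(\frac m4-2|e|^2-2e^{\mathrm T}\vartheta\right).\tag{S.9}$$

*Case 1: $\rho^2\ge4T_0$.* Here $G^*\lesssim\Gamma\le Ap$ by (S.3), so it suffices to prove $E\mathcal E(\hat g)<0$. The variable $\mathcal E'=\mathcal E(\hat g)+me^{\mathrm T}\vartheta/(2\rho^2)$ has the same mean as $\mathcal E(\hat g)$.

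On $F=\{|\varepsilon|\le\rho/4\}$, we have $T_0<9\rho^2/16\le T\le25\rho^2/16$. Using (S.9) and $T-\rho^2=2e^{\mathrm T}\vartheta+|e|^2$, we find on $F$ that
$$\mathcal E'\le\frac m{4T}\left\{\frac m4-\frac32|e|^2+\frac{4(e^{\mathrm T}\vartheta)^2}{\rho^2}\right\}\le\Phi:=\frac m{4\rho^2}\left\{\frac m2-\frac9{10}|e|^2+\frac{8(e^{\mathrm T}\vartheta)^2}{\rho^2}\right\}.$$
Since $m>A^2p$, we have $E\Phi\le-m^2/(16\rho^2)$.

Off $F$, we have $|\varepsilon|^2>\rho^2/16\ge4m\ge2E|\varepsilon|^2$. Consequently, off $F$,
$$|\mathcal E'|+|\Phi|\lesssim|\varepsilon|^2\le64(|\varepsilon|^2-E|\varepsilon|^2)^2/\rho^2.$$
Hence $E\mathcal E(\hat g)\le-m^2/(16\rho^2)+Cm/\rho^2$, which is negative for large $A$.

*Case 2: $\rho^2<4T_0$.* Let $F=\{T\le T_0\}$. Off $F$, (S.9) gives
$$\mathcal E(\hat g)\le-\frac{m^2}{4T}+\frac m{2T_0}\left||e|^2-E|e|^2+e^{\mathrm T}\vartheta\right|.$$
The last term has expectation $\lesssim m/\sqrt{T_0}=\sqrt{Ap}$.

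On $F$ we use (S.8). The variable
$$\mathcal E(g_0)=\sum_j\{b_{0j}^2r_j^2+2(b_{0j}^2-b_{0j})r_j\varepsilon_j+(b_{0j}^2-2b_{0j})\varepsilon_j^2\}$$
has mean $-G(h_0)$ and variance $\lesssim s_0^2(m+|r|^2)\lesssim\Gamma$. By the Cauchy–Schwarz inequality,
$$E\mathcal E(\hat g)\le-E\left\{G(h_0)1_F+\frac{m^2}{4T}1_{F^c}\right\}+C\sqrt{\Gamma P(F^c)}+C\sqrt{Ap}+2E\Xi.\tag{S.10}$$

By (S.4), the variable in braces is at least $m^2/\{128(T+m+\rho^2)\}$. Since $ET\le\rho^2+2m$, Jensen's inequality shows that its mean is at least $c\Gamma$. Proposition 1 and $Ap\le5\Gamma$ then give
$$E\mathcal E(\hat g)\le-c\Gamma+C\{\sqrt\Gamma+\Gamma/A+\log(1+\Gamma)\}.$$
This is negative for large $A$, because $\Gamma\ge A/5$.

It remains to bound the regret. We claim that $\Gamma P(F^c)\lesssim Ap$. If $\rho^2\ge T_0/4$, then $\Gamma\le4Ap$. Otherwise $F^c$ implies $|\varepsilon|^2>T_0/4\ge4m$. Chebyshev's inequality then gives $P(F^c)\lesssim1/m$, while $\Gamma\le m$. This proves the claim.

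Since $G(h_0)\lesssim\Gamma$, (S.10) now yields $E\mathcal E(\hat g)\le-G(h_0)+CAp+2E\Xi$. The result follows from (S.4) and Proposition 1. ∎

### S5. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Part (i), for both estimators, follows from Proposition 2.

Let $G_k^*$ be the value of $G^*$ for group $k$, whether active or not, and put $\mathcal G=\sum_k\sigma_k^2G_k^*$. Lemma 2 and (2.2) give
$$\min\{R_{\mathrm S}(\theta),R_{\mathrm B}(\theta)\}\ge\mathrm{tr}\,D-\mathcal G-Cd_1.$$
The bound for $R_{\mathrm B}$ needs only $u=1$, so it also holds with the $\mathcal G$ of the variant.

An inactive group has $G_k^*\le2m_k\le2A^2\min(m_k,p)$. By Proposition 2,
$$R(\hat\delta,\theta)\le\mathrm{tr}\,D-\mathcal G+C\sum_k\sigma_k^2\{\min(m_k,p)+\ell_k\},\tag{S.11}$$
where $\ell_k$ is the $\ell$ of Proposition 2 for active groups and is zero otherwise. The same bound holds for the variant.

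Suppose $p\le n$. The groups preceding the one that contains index $p$ contribute at most $\sum_{j<p}d_j$ to $\sum_k\sigma_k^2\min(m_k,p)$. The remaining groups contribute at most $2pd_p$. The sum is thus at most $3\sum_{j\le p}d_j$, a bound that is immediate if $p>n$. Since $\sum_k\sigma_k^2=d_1$, parts (ii)–(iv) follow. ∎

**Proof of Theorem 2.** Write $\tilde\delta=Y-b\circ(Y-X\beta)$, with $b$ and $\beta$ random. By Lemma 1, the sequence $b$ is unimodal on each group, and its maximum there is at most twice its minimum.

Work in one rescaled group, active or not. Put $y=\theta-X\beta$, and let $G$ be the sum (2.1) over the group, evaluated at the random $(b,\beta)$. The loss of $\tilde\delta$ minus that of $Y$ equals
$$-G+\sum_j(b_j^2-2b_j)\xi_j+2\sum_j(b_j-1)b_jy_j\varepsilon_j.$$
Let the columns of $U$ be an orthonormal basis of the span of $\theta$ and the columns of $X$. Put $B_1=\max_l|\sum_{j\le l}U_j\varepsilon_j|$ and $B_2=\max_l|\sum_{j\le l}\xi_j|$. Doob's inequality gives $EB_1^2\lesssim\min(m,p)$ and $EB_2\lesssim\sqrt m$.

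By (S.1), the two sums are $\lesssim B_2+|b\circ y|B_1$ in absolute value. Also $|b\circ y|^2\le2m-G$. The difference of losses is therefore at least
$$-\max(G,0)-C(\sqrt mB_1+B_1^2+B_2).$$
Summing over the groups and using (2.2), we obtain
$$R(\tilde\delta,\theta)\ge\mathrm{tr}\,D-\mathcal G-8d_1-C\sum_k\sigma_k^2\sqrt{pm_k}.$$
In (S.11), $\min(m_k,p)+\ell_k\le2\sqrt{pm_k}$. The Cauchy–Schwarz inequality gives $\sum_k\sigma_k^2\sqrt{m_k}\le(d_1\mathrm{tr}\,D)^{1/2}$, which completes the proof. ∎

### S6. Proof of Theorem 3

**Part (i).** Throughout, $n$ is large.

*The variances.* Let $M=\lfloor(\log n)/(4\log2)\rfloor$, $N_i=4^iM^3$, and $y_i=1-i/(2M+4)$. For $i=1,\dots,M$, let level $i$ consist of $N_i$ observations with $1/d_j=y_i$. Give the remaining $n'\ge n/2$ observations variance 2.

At each level, $d_j^*/d_1^*\le d_j/2\le(M+2)/(M+4)\le1-2/n'$. Lemma 1 then shows that $\tau_\gamma=(1-2/n')d_1^*$. Thus $a_j(\gamma)=d_j/(d_j+\gamma)$, apart from an extra factor $1-2/n'$ where $d_j=2$.

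*The priors.* For $k=1,\dots,M$, put
$$e_k=\left(\frac{\log M}{4N_k}\right)^{1/2},\qquad v_k=(2M+4)e_k,\qquad u_k=1-v_ky_{k+1},$$
and $f_j^{(k)}=\max(1,u_k+v_k/d_j)$. Then $\max_kv_k\to0$. We have $f_j^{(k)}=1+e_k(k+1-i)$ at levels $i\le k$, and $f_j^{(k)}=1$ elsewhere.

Under the $k$th prior, let the $\theta_j$ be independent $\mathrm N\{0,d_j(f_j^{(k)}-1)\}$. Under the marginal law $P_k$, the $Y_j$ are independent $\mathrm N(0,d_jf_j^{(k)})$. The Bayes rule is $\delta_j^{(k)}=(1-1/f_j^{(k)})Y_j$.

*A Steinized rule is close to $\delta^{(k)}$.* Take $\gamma=v_k/u_k$ and $t=1/u_k$. Then $b_j^{t,\gamma}=1/f_j^{(k)}$ for all $j$. This is immediate at levels $1,\dots,M$. Where $d_j=2$, it holds because $ta_j(\gamma)\ge(1-2/n')/(1-e_k)\ge1$.

Let $Q=\sum_ja_j^2(\gamma)Y_j^2$, $Q_0=E_kQ$, and $\lambda=tQ_0/c(\gamma)$. Then $\lambda\le t\max_jf_j^{(k)}\le2$. Since $a_j(\gamma)\in[1/2,1]$, the inequality (S.2), applied to $Q$ and $Q_0$, gives
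$$E_k|\delta_{\lambda,\gamma,0}-\delta^{(k)}|^2\le E_k\frac{(Q-Q_0)^2|Y|^2}{QQ_0}\le\frac{4\,\mathrm{Var}_kQ}{Q_0}\le C,\tag{S.12}$$
with $C$ an absolute constant. The Bayes risk of any $\delta$ exceeds that of $\delta^{(k)}$ by $E_k|\delta-\delta^{(k)}|^2$. Hence
$$\sup_\theta\{R(\delta,\theta)-R_{\mathrm S}(\theta)\}\ge\frac1M\sum_kE_k|\delta-\delta^{(k)}|^2-C.\tag{S.13}$$

*The priors cannot be distinguished.* The Kullback–Leibler divergence of $P_k$ from $\mathrm N(0,D)$ is at most
$$\frac14\sum_j(f_j^{(k)}-1)^2\le\frac{\log M}{16}\sum_{l\ge0}\frac{(l+1)^2}{4^l}\le\frac{\log M}4.$$
By Fano's inequality, every procedure for identifying a uniformly chosen $k$ errs with probability at least $2/3$.

Let $F$ be the event that $\sum_{\text{level }i}Y_j^2\ge N_i/2$ for all $i$. Chebyshev's inequality gives $P_k(F^c)\le\sum_i8/N_i\le1/6$. On $F$, level $k$ alone shows that, for $k'<k$,
$$|\delta^{(k)}-\delta^{(k')}|^2\ge\frac{e_k^2}4\cdot\frac{N_k}2=\frac{\log M}{32}.$$
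Apply Fano's bound to the procedure that selects the $\delta^{(k)}$ nearest to $\delta$. With probability at least $1/2$, it errs and $F$ occurs. In that case $|\delta-\delta^{(k)}|^2\ge(\log M)/128$. The right side of (S.13) is thus at least $(\log M)/256-C$, which is of order $\log\log n$.

*The term $q$.* Let $\theta=X\beta$, $\gamma=0$ and $\lambda=t=1/(1-2/n')$. Then $b^{t,0}\equiv1$, and the calculation in (S.12), applied to $Y-X\beta$, gives $R_{\mathrm S}(X\beta)\le C$. Taking increasingly diffuse normal priors on $\beta$ shows that
$$\sup_\beta R(\delta,X\beta)\ge\mathrm{tr}\{X(X^{\mathrm T}D^{-1}X)^{-1}X^{\mathrm T}\}.\tag{S.14}$$
The right side is at least $q$, so the regret is also at least $q-C$. The two lower bounds together prove (i).

**Part (ii).** Let the columns of $X$ be the first $q$ coordinate vectors. Since $\delta^{\mathrm B}_{0,\beta}=X\beta$, we have $R_{\mathrm B}(X\beta)=0$. Now apply (S.14).

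**Part (iii).** Let $L=16n$, $\pi=L^{-r/2}$, and $\sigma^2=1-\pi L$. Take $\varepsilon_j=\sigma Z_j+\sqrt LJ_j$, with all variables independent. Here $Z_j$ is standard normal, and $J_j$ equals $\pm1$ with probability $\pi/2$ each and is zero otherwise. The variance is 1, and $(E|\varepsilon_j|^r)^{1/r}\le3^{1/4}+1\le3$. For large $n$, $(1-\pi)^n\ge1/2$.

Consider the $2n$ vectors $\vartheta$ with one entry equal to $\pm\sqrt L$ and all others zero. Suppose first that $E|\delta(\vartheta+\sigma Z)|^2\ge L/4$ for all of them. The event that exactly one $J_j$ is nonzero then gives
$$R(\delta,0)\ge n\pi L/8\ge n^{2-r/2}/128,$$
whereas $R_{\mathrm B}(0)=0$.

Otherwise, by Minkowski's inequality, some $\vartheta$ satisfies $E|\delta(\vartheta+\sigma Z)-\vartheta|^2\ge L/4$. The event that all $J_j$ vanish gives $R(\delta,\vartheta)\ge2n$. Letting $\gamma\to\infty$ shows that $R_{\mathrm B}(\vartheta)\le n$. In both cases the regret is at least $n^{2-r/2}/128$. ∎
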